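\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{dfn}{Definition}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Dec}{\mathsf{Dec}}

\begin{document}
\title{Backward Inference from the Final Snapshot of Interacting Independent Cascades: A Posterior Sampler and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computational cost of recovering the sources of two interacting independent-cascade (IC) processes from a noiseless snapshot taken after both have stopped. The network is undirected with $n$ nodes, and all transmission probabilities are bounded away from 0 and 1. Carrying one process changes a node's susceptibility to the other by at most $\eps$.

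First, we give an algorithm that samples the posterior on any network, with small error on average over snapshots, in time $\mathrm{poly}(n)\exp(O(n\eps^2))$. Then, assuming an exponentially secure local pseudorandom generator of linear stretch, we show that the order of this exponent is optimal for $C\log n/n\le\eps^2\le 1/\log n$. Under that assumption, inference has polynomial cost exactly when $\eps=O(\sqrt{\log n/n})$. The lower bound uses designed networks of unbounded degree, with identical parameters on all edges and uniformly random sources. Their snapshots identify both sources with probability close to one, yet efficient methods do barely better than guessing. Assuming instead an injective one-way function of logarithmic depth, we rule out polynomial time for $\eps\ge n^{-1/2+\xi}$, for any $\xi>0$, even on networks of arbitrarily large fixed girth.
\end{abstract}

\begin{IEEEkeywords}
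Independent-Cascade, Interacting Processes, Diffusion Source Localization, Posterior Sampling, Network Reliability, Average-Case Complexity.
\end{IEEEkeywords}

\section{Introduction}
Two contagions that share a population usually affect each other, and an inference method should be able to use this. Khan, Mu, Moharrami, and Subramanian \cite{khan} formulated a model of two independent-cascade (IC) processes in which infection with one alters the susceptibility to the other. They showed by example that ignoring the interaction can lead to the wrong sources. They then derived a belief-propagation (BP) algorithm that accounts for it and can be made to converge on any network. Its accuracy is guaranteed only on forests. This leaves a basic question: can \emph{any} scalable algorithm be accurate on every network, and how does the answer depend on the interaction?

\noindent\textbf{Interaction as a Record of Timing}: Without interaction, the final snapshot of a symmetric cascade says little about its source. Under a uniform prior, all infected nodes are equally likely. With interaction, the snapshot retains some timing information. Consider a node with many pendant neighbors. The fraction of them that end up carrying process $A$ depends on whether process $B$ reached the node first. If the susceptibility changes by $\eps$, then about $\eps^{-2}$ neighbors record one bit about the order of arrival. An $n$-node network can therefore hold about $n\eps^2$ such bits. We show that this number also governs the cost of inference.

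\subsection{Contribution}
All results concern the final, noiseless snapshot, with transmission probabilities bounded away from 0 and 1.
\begin{enumerate}
\item[a)] We give a sampler for the joint posterior of all infection-times on any network whose baseline probabilities are symmetric. Its error is small on average over snapshots. Its running time is $\mathrm{poly}(n)\exp(O(\eps^2K))$, where $K\le n$ is the number of doubly infected nodes (Theorem \ref{thm:upper}).

\item[b)] Assuming an exponentially secure local pseudorandom generator, we prove the lower bound $\exp(\Omega(n\min\{\eps^2,1/\log n\}))$ once $n\eps^2\ge C\log n$ (Theorem \ref{thm:lower}). It holds for every such interaction, whether competitive, cooperative, mixed, or one-sided. Under this assumption the threshold for polynomial cost is $\eps\asymp\sqrt{\log n/n}$ (Corollary \ref{cor}). In particular, a fixed parameter vector is tractable on all networks if and only if it has no interaction.

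\item[c)] Assuming an injective one-way function of logarithmic depth, we rule out polynomial time for $\eps\ge n^{-1/2+\xi}$ on networks whose girth exceeds any given constant (Theorem \ref{thm:girth}).
\end{enumerate}
The networks in b) and c) are designed for the purpose and have unbounded degrees. Their snapshots are drawn from the model itself, and the algorithm knows the model exactly.

\subsection{Related Work}
\subsubsection{Backward Inference}
\begin{enumerate}
\item[a)] \emph{Centrality Estimators}: Shah and Zaman \cite{shah} and Zhu and Ying \cite{zhu} proved guarantees for a single process on trees and, in the latter case, on Erd\H{o}s--R\'enyi graphs.

\item[b)] \emph{Message-Passing}: Lokhov et al. \cite{lokhov} and Altarelli et al. \cite{altarelli} introduced message-passing for source localization. Ghio et al. \cite{ghio} gave evidence that BP is Bayes-optimal on random networks over a wide range of parameters. The closest work to ours is \cite{khan}, whose model we use.

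\item[c)] \emph{Hardness}: Approximate inference in general belief networks is NP-hard \cite{dagum}. So are several optimization forms of cascade reconstruction \cite{lappas,mishra}. These results let an adversary choose the observation, so they do not exclude an algorithm that succeeds on typical snapshots. Cryptographic hardness of posterior sampling for typical observations was shown in \cite{gupta} for neural generative models. There the hard function is built into the prior. Here the prior is uniform, and only the graph can be chosen.

\item[d)] \emph{Interacting Epidemics}: The forward behavior of interacting epidemics on random graphs is studied in, for example, \cite{newman,ball}.
\end{enumerate}

\subsubsection{Borrowed Techniques}
Our algorithm combines the connected-subgraph sampler of Guo and Jerrum \cite{guo} with importance resampling. That the required sample size is exponential in a relative entropy is a known principle \cite{chatterjee}. The lower bounds use Naor's commitment scheme \cite{naor}, local cryptography \cite{aik,applebaum}, and the von Neumann--Elias method of removing bias from coins \cite{elias}. Revealing a Hamming weight to compensate for the lack of negation is the idea behind slice functions, used for one-way functions in \cite{izsak}. Representing data by arrival times is known as race logic \cite{race}. The new step is to realize a commitment in an undirected, homogeneous cascade at a cost of $O(\eps^{-2}+\log n)$ nodes per output bit.

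\subsection{Notation}
\begin{itemize}
\item $\TV$ is total-variation distance, $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm.
\item $I$ denotes one of the processes $A,B$, and $J$ the other.
\item A constant $\kappa\in(0,1/2)$ is fixed throughout. Other constants may depend on it.
\end{itemize}

\subsection{Organization}
Section \ref{sec:model} states the problem, and Section \ref{sec:upper} develops the sampler. Section \ref{sec:network} constructs networks that encode their own sources. Section \ref{sec:lower} derives the lower bounds, with two proofs deferred to the appendices. Sections \ref{sec:disc} and \ref{sec:conc} discuss the scope of the results and conclude.

\section{Problem Formulation}\label{sec:model}
\subsection{Network and Diffusion Model}
Let $G=(V,E)$ be a known undirected simple graph with $n$ nodes. Each direction $i\to j$ of each edge carries four independent Bernoulli \emph{activation-variables} $D_{i\to j}^{I\to\emptyset}$ and $D_{i\to j}^{I\to\{J\}}$, for $I\in\{A,B\}$. Their means are $\lambda_{i\to j}^{I\to\emptyset}$ and $\lambda_{i\to j}^{I\to\{J\}}$.

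Let $T_i^I$ be the time at which node $i$ contracts process $I$. Sources have time $0$, and nodes that are never reached have time $\infty$. At time $t=T_i^I$, node $i$ makes one attempt on each neighbor $j$ that does not carry $I$. The attempt uses $D_{i\to j}^{I\to\{J\}}$ if $T_j^J\le t$, and $D_{i\to j}^{I\to\emptyset}$ otherwise. If the variable equals 1, then $T_j^I=t+1$. These are the dynamics of \cite{khan}.

We always assume that all the means lie in $[\kappa,1-\kappa]$ and that the baseline is symmetric, i.e., $\lambda_{i\to j}^{I\to\emptyset}=\lambda_{j\to i}^{I\to\emptyset}$. The \emph{interaction-strength} is
\[
\eps=\max_{I,\ i\to j}\bigl|\lambda_{i\to j}^{I\to\{J\}}-\lambda_{i\to j}^{I\to\emptyset}\bigr|.
\]
The parameters are \emph{homogeneous} if they do not depend on $i\to j$. In that case we write $\lambda_I=\lambda^{I\to\emptyset}$ and $\lambda_I'=\lambda^{I\to\{J\}}$.

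\subsection{Observation Model}
We observe $\Ob=(S_A,S_B)$, where $S_I=\{i:T_i^I<\infty\}$. In \cite{khan} this is the case of no noise and an observation-time of at least $n$. We put $K=|S_A\cap S_B|$.

\subsection{Prior on the Initial-State}
Under the \emph{uniform prior}, the two processes start from single nodes $a$ and $b$, chosen independently and uniformly from $V$. Under a \emph{product prior}, each node is a source of each process independently, with given probabilities in $[1/n,1)$. The sampler handles both. The lower bounds use the uniform prior.

\subsection{Inference Problems}
\begin{enumerate}
\item[a)] \emph{Posterior Sampling}: Given $\Ob$, output a vector of infection-times with some law $\nu(\cdot|\Ob)$. The \emph{mean error} is $\E\,\TV(\nu(\cdot|\Ob),\pr(\cdot|\Ob))$. Repeated sampling gives the posterior marginals of initial-states and infection-times.

\item[b)] \emph{Source Localization}: Given $\Ob$, output a list of $s$ nodes meant to contain the source of $A$ (or of $B$). Under the uniform prior, a list chosen without looking at $\Ob$ succeeds with probability $s/n$. The \emph{advantage} of a method is its success probability minus $s/n$.
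\end{enumerate}
In upper bounds, the parameters are rationals with $\mathrm{poly}(n)$ bits. In lower bounds, a method is a randomized Boolean circuit that may depend arbitrarily on $G$ and on the parameters. Preprocessing and training are thus free.

\section{Posterior Sampling on Arbitrary Networks}\label{sec:upper}
\subsection{Transcripts and the Reference Model}
Simulate the attempts of each time-step one at a time, in a fixed order. Skip an attempt if an earlier one has already passed the same process to the same node. The \emph{transcript} $\tau$ consists of the initial-state and the outcomes of the remaining attempts. It determines all infection-times.

Let $\pr_0$ be the law of $\tau$ in the \emph{reference model}, in which every attempt succeeds with its baseline probability. We use the following result of Guo and Jerrum \cite{guo}. Suppose each edge of a connected graph is kept independently, with its own probability of at least $p_{\min}$. Then the kept subgraph, conditioned to connect all nodes, can be sampled exactly in expected time polynomial in the size of the graph and in $1/p_{\min}$.

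\begin{claim}\label{cl:ref}
The law $\pr_0(\cdot|\Ob)$ can be sampled exactly in expected time $\mathrm{poly}(n)$.
\end{claim}
\begin{proof}
A process tries each edge in at most one direction. By symmetry of the baseline, the reference transcript can therefore be generated from two independent bond percolations, one for each process. The set $S_I$ is the union of the open components that contain a source of $I$.

The event $S_I=S$ says that all sources lie in $S$, all edges leaving $S$ are closed, and every node of $S$ is joined to a source by open edges inside $S$. Under the uniform prior, the last condition says that the open subgraph of $G[S]$ is connected, wherever in $S$ the source lies. So the source is uniform on $S$ and independent of this subgraph. Under a product prior, add an extra node whose edge to $i\in S$ is open when $i$ is a source. The last condition again says that the open subgraph is connected. In both cases we apply \cite{guo} and run the simulation on the result.
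\end{proof}

\subsection{The Likelihood-Ratio}
Call an attempt \emph{affected} if its target already carries the other process. Let $H$ be the number of affected attempts, and $H_1$ the number of them that succeed. A successful affected attempt gives a node its second process, so $H_1\le K$.

For an affected attempt, let $p'$ be its success probability and $p$ the baseline probability. The likelihood-ratio $\Lambda(\tau)=\pr(\tau)/\pr_0(\tau)$ is the product, over affected attempts, of $p'/p$ for a success and $(1-p')/(1-p)$ for a failure. The density of the true posterior with respect to the reference posterior is
\[
w(\tau)=\frac{\pr(\tau|\Ob)}{\pr_0(\tau|\Ob)}=\Lambda(\tau)\,\frac{\pr_0(\Ob)}{\pr(\Ob)}.
\]

\begin{claim}\label{cl:tail}
For $\alpha\in(0,1)$, with $\pr$-probability at least $1-3\alpha$,
\[
w(\tau)\le w_*(\Ob):=\alpha^{-2}\exp\Bigl(\frac{4\eps^2}{\kappa^2}\bigl(K+\log\tfrac1\alpha\bigr)\Bigr).
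\]
\end{claim}
\begin{proof}
Under $\pr$, the factor of $\Lambda$ contributed by an affected attempt has conditional mean
\begin{equation}\label{eq:step}
1+\frac{(p'-p)^2}{p(1-p)}\le e^{2\eps^2/\kappa}.
\end{equation}
Also, $e^{\kappa/2}(1-p'+p'/e)\le1$, because $p'\ge\kappa$. Hence $\Lambda e^{-2\eps^2H/\kappa}$ and $e^{\kappa H/2-H_1}$ are final values of supermartingales that start at 1. With probability at least $1-2\alpha$, both are at most $1/\alpha$. Then $H\le(2/\kappa)(K+\log(1/\alpha))$, and so $\Lambda\le\alpha w_*$. Finally, the snapshots with $\pr(\Ob)<\alpha\pr_0(\Ob)$ have total $\pr$-probability at most $\alpha$.
\end{proof}

\subsection{The Algorithm}
\noindent\textbf{Algorithm 1} (input: the model, $\Ob$, and $\delta\in(0,1)$).
\begin{enumerate}
\item Set $\alpha=\delta/4$ and $N=\lceil w_*(\Ob)/\alpha\rceil$.
\item Draw $\tau_1,\dots,\tau_N$ independently from $\pr_0(\cdot|\Ob)$.
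\item Select $\tau_i$ with probability proportional to $\Lambda(\tau_i)$, and output its infection-times.
\end{enumerate}

\begin{theorem}\label{thm:upper}
In the model of Section \ref{sec:model}, on every network and under either prior, Algorithm 1 has mean error at most $\delta$. Given $\Ob$, its expected running time is at most
\[
\mathrm{poly}(n,1/\delta)\,\exp(4\eps^2K/\kappa^2).
\]
\end{theorem}
\begin{proof}
The running time follows from Claim \ref{cl:ref}. Fix $\Ob$. Write $\pi=\pr(\cdot|\Ob)$, and let $\nu$ be the law of the selected transcript. Each $w(\tau_i)$ has mean 1, so Jensen's inequality gives
\[
\nu(\tau)=\pi(\tau)\,\E\frac{N}{w(\tau)+\sum_{i=2}^Nw(\tau_i)}\ge\frac{N\pi(\tau)}{N+w(\tau)}.
\]
Thus $\TV(\nu,\pi)\le\pi(w>w_*)+w_*/N$. By Claim \ref{cl:tail}, the average over $\Ob$ is at most $4\alpha=\delta$.
\end{proof}

\subsection{Information Added by the Interaction}
\begin{prop}\label{prop:info}
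In the same model, sampling from $\pr_0(\cdot|\Ob)$ has mean error at most $\eps\sqrt n/\kappa$. Under the uniform prior, every estimator $\hat a(\Ob)$ and every $t>1$ satisfy
\[
\pr(\hat a=a,\ |S_A|\ge t)\le\frac{2n\eps^2/\kappa^2+\log2}{\log t}.
\]
\end{prop}
\begin{proof}
We have $\kappa\,\E H\le\E H_1\le n$. By \eqref{eq:step} and Jensen's inequality, the relative entropy $\E\log\Lambda$ is at most $2n\eps^2/\kappa^2$. The first bound follows from the chain rule and Pinsker's inequality. Under $\pr_0$ the source is uniform on $S_A$ given $\Ob$, so the displayed event has $\pr_0$-probability at most $1/t$. The second bound follows by applying the data-processing inequality to this event.
\end{proof}

\section{Networks That Encode Their Sources}\label{sec:network}
From here on the parameters are homogeneous and $\eps>0$. By exchanging names, we may assume that $|\lambda_A'-\lambda_A|=\eps$. We build a network whose snapshot reveals a prescribed randomized encoding of each source, and nothing else about the sources.

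\begin{dfn}
A \emph{$d$-local encoding} is a map $F:[n]\times\{0,1\}^k\to\{0,1\}^\mu$ with coordinates $F(z,x)_j=f_j(c_j(z),x)$. Here $c_j:[n]\to\{0,1\}$ is arbitrary, and $f_j$ reads only $d$ coordinates of $x$.
\end{dfn}
By adding or dropping dummy coordinates, we assume that each $f_j$ reads exactly $d$ of them and that $k\le d\mu$. Fix such an $F$ and an error parameter $\beta\in(0,1/2]$. In this section, $O(1)$ depends only on $d$ and $\kappa$.

\subsection{Expressing Output Bits by Counting Clauses}
A cascade supplies biased coins, and it computes ORs because the first arrival wins. We first express $F$ in these terms.

\subsubsection{Removing the Bias}
Let $m\ge2$ be the least power of two with $4d(1-\kappa)^m\le\beta/2$. Divide $y\in\{0,1\}^{km}$ into $k$ blocks of length $m$. A block is \emph{degenerate} if its bits are all equal. The binomial coefficients $\binom mt$ are even for $0<t<m$. Hence there is a function $\chi:\{0,1\}^m\to\{0,1\}$ that equals 1 on exactly half of the strings of each such weight $t$.

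Write $\chi(y)\in\{0,1\}^k$ for $\chi$ applied to each block. Let $Y_j$ be the set of $dm$ positions in the blocks read by $f_j$. For $\sigma\in\{0,1\}$, put $\phi_j(\sigma,y)=0$ if one of these blocks is degenerate, and $\phi_j(\sigma,y)=f_j(\sigma,\chi(y))$ otherwise.

\subsubsection{Removing Negations}
Let $Z_j(y)=\{i\in Y_j:y_i=0\}$ and $Q=2^{dm}$. M\"obius inversion gives integers $\gamma_{j,\sigma,S}$ with
\[
\phi_j(\sigma,y)=\sum_{S\subseteq Z_j(y)}\gamma_{j,\sigma,S},\qquad|\gamma_{j,\sigma,S}|\le2^{|S|}\le Q.
\]
For each $\sigma$ and each $S\subseteq Y_j$, give output $j$ exactly $Q+\gamma_{j,\sigma,S}$ copies of a \emph{clause} $(\sigma,S)$. This clause is \emph{satisfied} by $(z,y)$ if $c_j(z)=1-\sigma$ or if $y_i=1$ for some $i\in S$.

Since $\phi_j(\sigma,\mathbf 0)=0$, output $j$ has $M=2Q^2$ clauses. The unsatisfied ones are those with $\sigma=c_j(z)$ and $S\subseteq Z_j(y)$. The number of satisfied clauses is therefore
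\begin{equation}\label{eq:count}
U_j(z,y)=M-Q\,2^{|Z_j(y)|}-\phi_j(c_j(z),y).
\end{equation}
The parity of $U_j$ is $\phi_j$. Apart from $\phi_j$, the count depends only on the weights of the blocks.

\subsection{Cables}
Call an edge \emph{sure} if all eight of its activation-variables equal 1. Edges are sure independently, with probability at least $\kappa^8$. A sure edge $\{u,v\}$ forces $T_v^I\le T_u^I+1$ for both processes.

A \emph{cable} of length $\rho\ge2$ from a node set $X$ to a node $v$ is a subgraph with terminals $X\cup\{v\}$ and private interior nodes. It has no edge between terminals, and every path in it from $X$ to $v$ has at least $\rho$ edges. The cable \emph{works} if
\begin{itemize}
\item each $u\in X$ is joined to $v$ by a path of $\rho$ sure edges, and
\item each interior node is joined to $v$ by some path of sure edges.
\end{itemize}

The \emph{dense cable} consists of $\rho-1$ cliques of size $D$ in a row. Consecutive cliques are completely joined. The first clique is completely joined to $X$, and the last to $v$.

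Suppose that, for each clique, any two nodes lying in it or completely joined to it have sure edges to a common third node of that clique. Then the cable works: move from $u$ into each clique in turn by a sure edge, choosing the node in the last clique to have a sure edge to $v$. Interior nodes are joined to $v$ in the same way. In an $n$-node network, the supposition fails somewhere with probability at most $n^3(1-\kappa^{16})^{D-2}$. With a suitable $D=O(\log n)$, all dense cables thus work with probability at least $1-1/n$.

\subsection{The Network}
Fix an integer $r\ge2$. Let $\ell$ be the least positive integer with $(1-\kappa)^\ell\le1/(2M)$, and put
\[
L=\lceil(\kappa\eps)^{-2}\rceil,\qquad R=\lceil C_0\kappa^{-2\ell}/\beta\rceil,
\]
where $C_0$ is a large constant depending on $\kappa$. The network consists of a \emph{pool}, \emph{gates}, cables, and \emph{leaves}. Pool nodes have distinct labels in $[n]$ and height 0. The gates and their heights $h(\cdot)$ are as follows. Edges outside cables are called \emph{plain}.
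\begin{enumerate}
\item[a)] The \emph{root}, of height $r$, has a cable from the whole pool.
\item[b)] The \emph{trigger}, of height $2r$, has a cable from the root.
\item[c)] There are $km$ \emph{bit gates} of height $2r+1$. Each has one plain edge to the trigger.
\item[d)] For each distinct function $c$ among $c_1,\dots,c_\mu$ and each $\sigma\in\{0,1\}$, the \emph{rail} $(c,\sigma)$ has height $2r+1$. It has a cable from the set of pool nodes $z$ with $c(z)=\sigma$.
\item[e)] Each clause $(\sigma,S)$ of output $j$ is a gate of height $3r+1$. It has one cable from the rail $(c_j,1-\sigma)$ and one from each bit gate in $S$.
\item[f)] Output $j$ has $2R$ \emph{sensors} of height $3r+1+\ell$. Each is joined to each clause of $j$ by a private path of $\ell$ plain edges. The inner nodes of these paths are gates, with heights rising by one at each step.
\item[g)] For each output, $R$ sensors are \emph{ordinary} and $R$ are \emph{boosted}. A boosted sensor has a plain edge to a private gate of height $3r+\ell$, which has a cable from the root.
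\end{enumerate}
The length of each cable above is the difference between the heights of its ends. In addition, every gate $v$ other than the root has a \emph{backup cable} from the root, of length $h(v)-r+2$. Finally, each sensor has $L$ pendant leaves.

The numbers $2^m$, $M$, $\kappa^{-\ell}$, and $R$ are all $\beta^{-O(1)}$. Hence the network has at most
\begin{equation}\label{eq:size}
\begin{gathered}
\mu\beta^{-O(1)}\ \text{gates and cables, and}\\
\mu\beta^{-O(1)}\eps^{-2}\ \text{leaves}.
\end{gathered}
\end{equation}
Every cable has length between $r$ and $2r+\ell+3$. All nodes not otherwise used are placed in the pool.

\subsection{What the Snapshot Reveals}
An \emph{ascending route for $I$} is a sequence of non-backup cables and plain edges, each traversed toward greater height, in which every plain edge has $D^{I\to\emptyset}=1$ in that direction.

\begin{claim}\label{cl:time}
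Suppose that both sources are in the pool and all cables work. Then every pool node, gate, and cable node contracts both processes. For every gate $v$ and process $I$, we have $T_v^I=h(v)$ if an ascending route for $I$ leads from the source of $I$ to $v$, and $T_v^I=h(v)+2$ otherwise.
\end{claim}
The proof is in Appendix \ref{app:time}. We call $v$ \emph{early} for $I$ in the first case and \emph{late} in the second. The computation is thus carried entirely by infection-times, and only the leaves keep a trace of it.

\begin{prop}\label{prop:sim}
Suppose that all cables work with probability at least $1-1/n$. There are a randomized map $\Sim$, from pairs of $\mu$-bit strings to snapshots, and a map $\Dec$ in the other direction, with the following properties.
\begin{enumerate}
\item[a)] For any sources $a,b$ in the pool, the law of $\Ob$ is within total-variation distance $1/n$ of the law of $\Sim(F(a,x),F(b,x'))$, where $x,x'$ are independent and uniform.
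\item[b)] $\Sim$ is a mixture of circuits of size $O(n)$.
\item[c)] For all $u^A,u^B$ and each $j$, the $j$th coordinates of $\Dec(\Sim(u^A,u^B))$ equal $(u_j^A,u_j^B)$ with probability at least $1-\beta$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{The ideal snapshot.} Declare each gate early or late by the rule of Claim \ref{cl:time}, whether or not the cables work. Let the sensors make their attempts on the leaves at the resulting times. Give every pool node, gate, and cable node the state $\{A,B\}$. Call the outcome $\Ob^*$. It uses only the variables of plain edges, and it equals $\Ob$ when all cables work.

Let $y_i^I$ be the variable $D^{I\to\emptyset}$ from the trigger to bit gate $i$. These bits are independent with mean $\lambda_I$. A clause is early for $A$ exactly when $(a,y^A)$ satisfies it, and likewise for $B$. Put $U_j^A=U_j(a,y^A)$ and $U_j^B=U_j(b,y^B)$. Given $y^A$ and $y^B$, an ordinary sensor of output $j$ is late for $I$ with probability
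\begin{equation}\label{eq:q}
q_j^I=(1-\lambda_I^\ell)^{U_j^I}\in[1/2,1].
\end{equation}
For a boosted sensor the probability is $(1-\lambda_I)q_j^I$. These events are independent over sensors and processes.

\emph{Definition of $\Sim$.} Given $(u^A,u^B)$, draw for each $I$ the weights of $k$ blocks, independently from the binomial law with parameters $m$ and $\lambda_I$. The weights determine each $|Z_j|$ and which blocks are degenerate. Compute $U_j^I$ from \eqref{eq:count}, replacing $\phi_j$ by 0 if output $j$ reads a degenerate block and by $u_j^I$ otherwise. The result lies in $[0,M]$. Draw the sensor times from \eqref{eq:q}, and complete the snapshot as for $\Ob^*$.

In the network, each block of $y^I$ is uniform given its weight. Given all the weights, the values of $\chi$ on the nondegenerate blocks are therefore independent fair bits. Its values on degenerate blocks are never used. Hence $\Sim(F(a,x),F(b,x'))$ has exactly the law of $\Ob^*$, which proves a).

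Given the weights, the law of the leaves of output $j$ depends only on $(u_j^A,u_j^B)$, and different outputs are independent. We can draw all four possible versions in advance and let the input select one. This proves b).

\emph{Definition of $\Dec$.} Consider a leaf of a sensor $v$. If $T_v^A\le T_v^B$, the leaf contracts $A$ with probability $\lambda_A$. If $v$ is early for $B$ and late for $A$, then with probability $\lambda_B$ the leaf already carries $B$ when $A$ is attempted. It then contracts $A$ with total probability $\lambda_A+\theta$, where
\[
\theta=\lambda_B(\lambda_A'-\lambda_A),\qquad|\theta|\ge\kappa\eps.
\]
Condition on the weights, fix $j$, and drop it from the notation. For ordinary and boosted sensors, the second case has respective probabilities
\begin{align*}
p_0&=q^A(1-q^B),\\
p_1&=(1-\lambda_A)\,q^A\bigl(1-(1-\lambda_B)q^B\bigr).
\end{align*}
For each kind of sensor, take the fraction of its $RL$ leaves that carry $A$, subtract $\lambda_A$, and divide by $\theta$. This gives unbiased estimates of $p_0$ and $p_1$. Their variances are at most $(1+1/(L\theta^2))/R\le2/R$. Now
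\[
q^Aq^B=\frac{p_1/(1-\lambda_A)-p_0}{\lambda_B},\qquad q^A=p_0+q^Aq^B,
\]
and $q^A\ge1/2$. Small errors in $p_0,p_1$ thus cause errors in $q^A,q^B$ that are larger by at most a constant factor.

The values of \eqref{eq:q} for distinct integers $U^I\in[0,M]$ differ by at least $\kappa^\ell/2$. By Chebyshev's inequality and the choice of $R$, rounding recovers $U^A$ and $U^B$ with probability at least $1-\beta/2$. Let $\Dec$ output their parities. These equal $u_j^A$ and $u_j^B$ unless one of $2d$ blocks is degenerate. That event has probability at most $4d(1-\kappa)^m\le\beta/2$, which proves c).
\end{proof}

\section{Lower Bounds for Source Localization}\label{sec:lower}
\subsection{Optimality of the Exponent}
\begin{assumption}\label{as:prg}
There are constants $d$ and $c_0>0$ such that the following holds for all large $k$. Some map $\mathsf{Gen}:\{0,1\}^k\to\{0,1\}^{4k}$ has output bits that each read at most $d$ input bits, and no circuit of size $2^{c_0k}$ distinguishes its output on a uniform input from a uniform string with advantage more than $2^{-c_0k}$.
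\end{assumption}
This is an exponentially secure local generator of linear stretch. Any fixed stretch factor above one gives the factor 4 by composition. Applebaum \cite{applebaum} constructs such generators from exponentially hard, almost regular local one-way functions.

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{as:prg} holds, and fix $\delta\in(0,1/2)$. There are constants $c,C>0$ such that the following is true for all large $n$. For all homogeneous parameters in $[\kappa,1-\kappa]^4$ with $n\eps^2\ge C\log n$, there is an $n$-node network on which, under the uniform prior,
\begin{enumerate}
\item[a)] some estimator recovers both sources from $\Ob$ with probability at least $1-\delta$;
\item[b)] every circuit of size at most
\[
\exp\bigl(c\,n\min\{\eps^2,1/\log n\}\bigr)
\]
has advantage at most $\delta$ in localizing either source, for every list size.
\end{enumerate}
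\end{theorem}
\begin{proof}
\emph{Size.} Use dense cables, with $r=2$, $\beta=\delta/160$, and $\mu=4k$. By \eqref{eq:size}, at most $C_1k(\eps^{-2}+\log n)$ nodes lie outside the pool, for a constant $C_1$. Put
\[
k=\Bigl\lfloor\frac{\delta}{8C_1}\,n\min\{\eps^2,1/\log n\}\Bigr\rfloor.
\]
Then at most $\delta n/4$ nodes lie outside the pool. Both sources lie in the pool with probability at least $1-\delta/2$. By taking $C$ and $n$ large, we can make $k/\log n$ exceed any required constant.

\emph{Encoding.} Following \cite{naor}, let
\[
F(z,x)=\mathsf{Gen}(x)\oplus(c_1(z),\dots,c_\mu(z)).
\]
Choose all the bits $c_j(z)$ independently and uniformly. For fixed $z\ne z'$ and $x,x'$, the strings $F(z,x)$ and $F(z',x')$ are within Hamming distance $\mu/20$ with probability at most $2^{-0.7\mu}=2^{-2.8k}$. There are at most $n^22^{2k}$ such quadruples. For $k\ge3\log_2n$ we can therefore fix the $c_j$ so that all these distances exceed $\mu/20$.

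\emph{Proof of a).} By Proposition \ref{prop:sim}c) and Markov's inequality, on a simulated snapshot $\Dec$ errs in more than $\mu/40$ coordinates with probability at most $40\beta$. Otherwise, exhaustive search for the nearest encodings identifies $a$ and $b$. The total failure probability is at most $\delta/2+1/n+\delta/4\le\delta$.

\emph{Proof of b).} Take a circuit of size at most $2^{c_0k}/2$ that outputs a list of $s$ nodes, and fix $a,b$ in the pool. Consider the probability that the list contains $a$. Replacing $\Ob$ by $\Sim(F(a,x),F(b,x'))$ changes it by at most $1/n$.

Next replace the two encodings, one at a time, by independent uniform strings. Each replacement changes the probability by at most $2^{-c_0k}$. Otherwise, fixing all the remaining randomness would give a distinguisher for $\mathsf{Gen}$. By Proposition \ref{prop:sim}b), its size would be at most $2^{c_0k}/2+O(n)\le2^{c_0k}$.

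After the replacements, the law of the list does not depend on $(a,b)$. Its probabilities of containing the various nodes sum to $s$. Averaging over the sources, the original success probability is at most
\[
\frac sn+\frac\delta2+\frac1n+2^{1-c_0k}\le\frac sn+\delta.
\]
The argument for $b$ is the same.
\end{proof}

\noindent\textbf{Remark}: Part a) does not use the security of $\mathsf{Gen}$. Together with Proposition \ref{prop:info}, it shows unconditionally that $n\eps^2\asymp\log n$ is the scale at which exact localization of large cascades first becomes possible on some network.

\begin{cor}\label{cor}
Suppose Assumption \ref{as:prg} holds. For each $n$, fix homogeneous parameters in $[\kappa,1-\kappa]^4$, with $\mathrm{poly}(n)$ bits and interaction-strength $\eps_n$, and use the uniform prior. Circuits of polynomial size can sample the posterior on every network with mean error at most $1/2$ if and only if $n\eps_n^2=O(\log n)$.
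\end{cor}
\begin{proof}
If $n\eps_n^2=O(\log n)$, run Algorithm 1 with $\delta=1/8$ and stop it after eight times its time bound. This leaves enough slack to approximate its random choices by fair bits.

Otherwise, the bound of Theorem \ref{thm:lower} is superpolynomial along a subsequence. Take $\delta=0.1$ there, and let $\pi$ be the posterior of $a$. By part a), $\E\max_z\pi(z)\ge0.9$. An exact posterior sample thus has the correct source with probability $\E\sum_z\pi(z)^2\ge0.81$. A sampler with mean error $1/2$ has it with probability at least $0.31$. This contradicts part b) with $s=1$.
\end{proof}

\subsection{Networks of Large Girth}
BP is usually expected to be accurate when the network has no short cycles. The next result shows that large girth alone is not enough. It also needs only polynomial security.

\begin{assumption}\label{as:com}
There are a constant $d$ and maps $\mathsf{Com}_t(\sigma,x)$, $t\ge1$, where $\sigma$ is a bit and both $x$ and the output have $t^{O(1)}$ bits, with these properties. Each output bit reads at most $d$ input bits. The images of $\mathsf{Com}_t(0,\cdot)$ and $\mathsf{Com}_t(1,\cdot)$ are disjoint. For uniform $x$, circuits of polynomial size distinguish $\mathsf{Com}_t(0,x)$ from $\mathsf{Com}_t(1,x)$ with advantage at most $t^{-\omega(1)}$.
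\end{assumption}
This holds if some injective function with logarithmic-depth circuits is one-way against circuits of polynomial size. Indeed, masking $\sigma$ by a hard-core bit \cite{gl} gives such a commitment in logarithmic depth. The perfect randomized encoding of \cite{aik} then makes it local, with $d=4$.

\begin{claim}\label{cl:girth}
Fix an integer $g\ge3$ and put $r=g+1$. Suppose that $4\ell>g$ and that there are $O(\log n)$ distinct functions $c_j$. The cables can be built with
\[
\mu\beta^{-O(1)}(\log n)^{O(g)}+o(n)
\]
interior nodes so that the following holds, provided the nodes outside the pool number $o(n)$. After $o(n)$ pool nodes are removed from the pool and left isolated, the network has girth greater than $g$. All cables work with probability at least $1-1/n$.
\end{claim}
The proof is in Appendix \ref{app:girth}. Isolated nodes stay uninfected when the sources are in the pool, so Proposition \ref{prop:sim} still applies.

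\begin{theorem}\label{thm:girth}
Suppose Assumption \ref{as:com} holds, and fix $g\ge3$ and $\xi\in(0,1/2)$. For each $n$, fix homogeneous parameters in $[\kappa,1-\kappa]^4$ with $\eps_n\ge n^{-1/2+\xi}$. There are $n$-node networks of girth greater than $g$ on which, under the uniform prior,
\begin{enumerate}
\item[a)] some estimator recovers both sources from $\Ob$ with probability $1-o(1)$;
\item[b)] every family of circuits of polynomial size has advantage $o(1)$ in localizing either source.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t=\lceil n^\zeta\rceil$ for a small constant $\zeta>0$. Let $F(z,x)$ consist of independent commitments $\mathsf{Com}_t$ to the binary digits of $z$. This is a local encoding with $\mu=n^{O(\zeta)}$ and with $O(\log n)$ distinct functions $c_j$. Put $\beta=1/(\mu\log n)$, so that $\ell\to\infty$, and use the cables of Claim \ref{cl:girth}. By that claim and \eqref{eq:size}, the number of nodes outside the pool is $n^{1-2\xi+O(\zeta)}+o(n)$. This is $o(n)$ for small $\zeta$.

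With probability $1-o(1)$, both sources are in the pool and $\Dec$ makes no error. The images of the two commitment maps are disjoint, so every digit of $a$ and $b$ is determined. This proves a).

For b), fix $a,b$ in the pool and pass to the simulated snapshot. Replace the $O(\log n)$ commitments, one at a time, by commitments to 0. Since $n=t^{O(1)}$, each replacement changes the success probability by $n^{-\omega(1)}$. The bound is uniform in $a,b$, because the worst pair can be built into the distinguisher. The resulting list does not depend on the sources. Averaging as before gives success probability at most $s/n+o(1)$.
\end{proof}

Table \ref{tab} collects the results.

\begin{table}[ht]
\caption{Regimes of backward inference under the uniform prior.}\label{tab}
\centering
\begin{tabular}{|c|p{6cm}|}
\hline
$n\eps^2$ & \textbf{Conclusion}\\ \hline
$o(1)$ & The interaction can be ignored (Proposition \ref{prop:info}).\\ \hline
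$o(\log n)$ & The source of a cascade of size $n^{\Omega(1)}$ cannot be identified (Proposition \ref{prop:info}).\\ \hline
$O(\log n)$ & Posterior sampling takes polynomial time on every network (Theorem \ref{thm:upper}).\\ \hline
$\omega(\log n)$ & Under Assumption \ref{as:prg}, on some networks the sources are identifiable but cannot be found in polynomial time (Theorem \ref{thm:lower}).\\ \hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
\subsection{Consequences for Message-Passing}
The scalable algorithm of \cite{khan}, run with any discount for polynomially many iterations at polynomial precision, is a circuit of polynomial size. Under either assumption, its advantage on the corresponding networks is small, although the Bayes estimator is almost always right. The same holds for any other efficient method, including one trained on the network. So the loss of accuracy anticipated in \cite{khan} cannot be avoided on all networks. By Claim \ref{cl:ref}, it is caused here by the interaction, since the same problem without interaction can be solved exactly.

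\subsection{More Than Two Processes}
Theorem \ref{thm:upper} extends to $l$ processes whose transmission probabilities depend on the state of the target and stay within $\eps$ of the baseline. Call an attempt affected if its target carries any other process. Let $K$ count all infections other than one earliest infection at each infected node. Then $H_1\le K$ still holds and the proof is unchanged. The prefactor is polynomial in $l$.

\subsection{Limitations}
The sampler does not cover noisy or unfinished snapshots. The hard networks have large degrees, so our lower bounds say nothing about bounded-degree networks or standard random graphs. Complete mutual exclusion, where $\lambda_I'=0$, lies outside our parameter range. For $\eps^2>1/\log n$, the exponents of Theorems \ref{thm:upper} and \ref{thm:lower} differ by a factor of up to $O(\log n)$.

\section{Conclusion}\label{sec:conc}
For the final noiseless snapshot of two interacting cascades, with probabilities bounded away from 0 and 1, one quantity controls backward inference. The interaction adds at most $O(n\eps^2)$ to the relative entropy, and the posterior can be sampled in time exponential in this amount. Under Assumption \ref{as:prg}, that cost is necessary for $C\log n/n\le\eps^2\le1/\log n$, and polynomial cost on all networks is possible only up to $\eps\asymp\sqrt{\log n/n}$. Whether the same threshold holds on networks of bounded degree remains open.

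\appendices
\section{Proof of Claim \ref{cl:time} (Infection-Times of Gates)}\label{app:time}
When all cables work, sure edges join every pool node, gate, and cable node to the root. All these nodes therefore contract both processes. The root is infected by time $r$. The backup cables then give $T_v^I\le h(v)+2$ for every gate $v$.

Take a chain of successful attempts that carries $I$ from its source to a gate $v$. It is a simple path with $T_v^I$ edges, so it contains no leaf. Cut it at the gates and pool nodes. Each piece is a plain edge, or lies in one cable and joins two of its terminals. Define the \emph{excess} of a piece as its length minus its gain in height. The excesses sum to $T_v^I-h(v)$.

An ascending plain edge has excess 0, and an ascending piece of a non-backup cable has excess at least 0. Every other piece descends, ascends a backup cable, or joins two pool nodes. In each of these cases the excess is at least 2. In particular,
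\begin{equation}\label{eq:floor}
T_v^I\ge h(v)\quad\text{for all gates and both processes.}
\end{equation}

Let $u\to u'$ be an ascending plain edge with $T_u^I=h(u)$. By \eqref{eq:floor}, $T_{u'}^J>h(u)$ and $T_{u'}^I>h(u)$. So the attempt on this edge is made, and it uses $D_{u\to u'}^{I\to\emptyset}$. A working cable passes the process on within its length. Induction along an ascending route for $I$ now shows that its endpoint $v$ has $T_v^I=h(v)$.

Conversely, suppose that $T_v^I\le h(v)+1$. Then all pieces of the chain are ascending plain edges or ascending pieces of non-backup cables. We show inductively that each gate $u'$ on the chain has $T_{u'}^I=h(u')$. Across a plain edge of the chain, time and height both rise by one. Across a cable, the sure path and \eqref{eq:floor} give the equality. By the preceding paragraph, every plain edge of the chain used $D^{I\to\emptyset}$, and this variable equals 1. The chain thus gives an ascending route for $I$. When no such route exists, it follows that $T_v^I=h(v)+2$. \qed

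\section{Proof of Claim \ref{cl:girth} (Cables of Large Girth)}\label{app:girth}
\subsection{Layers}
We use the graphs of \cite{lps}. For distinct primes $p,q\equiv1\pmod4$ with $q>2\sqrt p$, there is a connected $(p+1)$-regular graph on $q(q^2-1)$ or $q(q^2-1)/2$ nodes. Its girth is at least $2\log_pq$, and its second-largest eigenvalue is at most $2\sqrt p$. For large $p$, any set of $t$ nodes, with $t$ at most half the total, therefore has at least $pt/4$ outgoing edges.

Take $p=\Theta(\log n)$ with a large implied constant. Given an integer $P$, take the least admissible $q$ with $q>p^g$ and $q^3\ge4P(p+2)^g$. We call the resulting graph a \emph{layer}. It has girth greater than $g$ and at most $P(\log n)^{O(g)}$ nodes. A ball of radius $g$ has at most $(p+2)^g$ nodes, so we can greedily mark $P$ nodes at pairwise distance greater than $g$. The sure edges fail to connect a layer with probability at most
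\[
\sum_{t\ge1}n^t(1-\kappa^8)^{pt/4}\le n^{-4}.
\]

\subsection{Cables}
For a cable of length $\rho$ from $X$ to $v$, take $\rho-1$ copies of a layer. For each marked node, join its copies in order and join the last copy to $v$. Call this path a \emph{strand}. Put $P_0=\lceil4\kappa^{-8\rho}\log n\rceil$.
\begin{itemize}
\item If $X$ is a single gate, take $P=P_0$ and join that gate to the first node of every strand.
\item If $X$ is a subset of the pool, take $P=P_0P_1$, where $P_1=\lfloor n/(\log n)^{C'}\rfloor$ for a constant $C'$. Divide the strands into $P_0$ groups of size $P_1$. Join each $u\in X$ to the first node of one strand from each group, chosen independently and uniformly.
\end{itemize}
Since $\rho\le2r+\ell+3$, a cable of the first kind has $\beta^{-O(1)}(\log n)^{O(g)}$ nodes. There are $O(\log n)$ cables of the second kind, each of length at most $2r+1$. Together they have $P_1(\log n)^{O(g)}$ nodes, which is $o(n)$ for large $C'$.

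Whatever the choices, each $u\in X$ has $P_0$ edge-disjoint paths of length $\rho$ to $v$. The probability that none of them is sure is at most $n^{-4}$. The same bound holds for the event that a cable has no sure strand. If none of these failures occurs and the sure edges connect every layer, then all cables work. A union bound over at most $3n^2$ events gives failure probability at most $1/n$.

\subsection{Girth}
Consider a cycle of length at most $g$. If it used an edge inside a layer, it would either stay in that layer or join two marked nodes within it. Both require more than $g$ edges, so it uses no such edge.

Once the layer edges are removed, the inner nodes of a strand have degree two. A cycle using a strand edge would then use the whole strand and at least one further edge. Its length would be at least $\rho\ge r>g$. So the cycle uses no strand edge either.

Among the remaining edges, those from a gate to first nodes of strands are pendant. Cycles of plain edges have length at least $4\ell>g$. The cycle must therefore alternate between pool nodes and first nodes of strands.

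There are $\Gamma=O(\log^2n)$ groups of strands in all. A cycle with $t$ pool nodes prescribes $2t$ of the random choices. The expected number of such cycles is at most
\[
n^t(\Gamma P_1)^tP_1^{-2t}=(n\Gamma/P_1)^t.
\]
Summed over $2\le t\le g/2$, this is at most a fixed power of $\log n$. Fix choices for which the number of short cycles is at most its mean, and isolate one pool node on each. This removes $o(n)$ nodes from the pool and leaves girth greater than $g$. \qed

\end{document}
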